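\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{When does reinforcement learning with partial credit have an objective?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With binary rewards, the common reinforcement learning algorithms for language models ascend a transform of the success probability. For general rewards we prove a dichotomy. Either the advantages obey a three-term identity and the algorithm ascends an explicit objective, or there are softmax models on which it starts near any prescribed performance and almost surely ends near any other. GRPO is of the second kind once rewards take three values: it can turn a model that is 99\% right on every question into one that is 99\% wrong on every question. We also classify the normalizations of the centered reward that are of the first kind.
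\end{abstract}

\section{Introduction}

Many of the graders used to post-train language models give partial credit. A program passes some of its tests, a proof earns four points out of seven, or a correct answer is docked for its length. The training loop is nonetheless the one designed for pass/fail grading:
\begin{enumerate}
\item Generate a group of answers to a question.
\item Grade each answer.
\item Convert the grades into weights by comparing them within the group.
\item Take a gradient step on the weighted log-likelihood of the answers.
\end{enumerate}
For pass/fail grades, \citet{davis2025} proved that this loop always has an objective. The weights in step 3 only decide how the probability of passing gets rescaled. For three or more grades, \citet{patel2026} observed that the mean update need not be a gradient, and that for GRPO it is not.

That observation leaves open how much is lost. An update can fail to be a gradient and still improve a sensible measure of performance, and we will see a case where GRPO does so. In this note we show that no such guarantee survives once the corpus has two questions. Every weighting rule either has an exact objective, or can be made to carry the model between any two levels of performance, including from nearly perfect on every question to nearly worthless on every question. The second statement concerns the stochastic algorithm itself, holds with probability one, and needs only a softmax model with one parameter. With more parameters, the same rules can imitate any smooth dynamical system.

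It therefore matters which rules have an objective. We settle this for the most common design, in which the centered reward is multiplied by a statistic of the group. The statistic must be a function of a randomly weighted group mean, averaged over the random weights. The reciprocal of the standard deviation is not of this form.

Section~\ref{sec:background} reviews what is known and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:objective} and~\ref{sec:anything} prove the two halves of the dichotomy. We then apply it to rejection sampling, GRPO, and MaxRL, and classify the normalizations in Section~\ref{sec:normal}.

\section{Background: Binary rewards and the curl condition}\label{sec:background}

The algorithms we study descend from REINFORCE \citep{williams1992}. They rest on the fact that, for a positive distribution $\pi_\theta$ on a finite set and any function $f$,
\begin{equation}\label{eq:score}
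\EE_{y\sim\pi_\theta}\big[f(y)\nabla_\theta\log\pi_\theta(y)\big]=\sum_y f(y)\nabla_\theta\pi_\theta(y).
\end{equation}
In particular, the left side is zero when $f$ is constant.

Suppose that rewards are binary and that answers are drawn in groups of $M$. Let $\phi_k$ be the weight of a correct answer minus the weight of an incorrect one when $k$ of the other $M-1$ answers are correct. \citet{davis2025} showed that the mean update is the gradient of $h_M$ applied to the success probability, where
\begin{equation}\label{eq:DR}
h_M(t)=\frac1M\sum_{k=0}^{M-1}\phi_k\,I_t(k+1,M-k)
\end{equation}
and $I_t$ is the regularized incomplete beta function. Related correspondences have been developed for pass@$k$ \citep{thrampoulidis2025}, for approximations to the likelihood \citep{tajwar2026,zheng2026}, and for groups whose size depends on the observed rewards \citep{zhang2026}.

Less is known for other rewards. \citet{yang2026} give a three-answer example in which the mean GRPO update is not parallel to the gradient of the expected reward. \citet{gao2026} find updates that are not gradients when an answer's reward depends on the rest of its group. The work closest to ours is that of \citet{patel2026}. For finitely many reward levels, they write the mean update as a vector field on the simplex of reward distributions and note that it is a gradient exactly when its curl vanishes. They find that GRPO and MaxRL violate this condition, and they restore an objective by splitting the reward into binary thresholds. Their curl condition is our starting point.

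\section{Reinforcement Learning with Partial Credit}\label{sec:setup}

Let $Q$ be a finite corpus of questions, each with finitely many answers. Answer $y$ to question $x$ earns a reward $R(y,x)$ in a set $\cR$. This set is arbitrary, so rewards may be real numbers, vectors, or labels. A \emph{model} is a family of positive probabilities $\pi_\theta(y\mid x)$ that is smooth in $\theta\in\RR^d$. It is \emph{log-linear} if it is a softmax whose logits are affine in $\theta$. We measure performance on $x$ by the reward distribution
\[
p^x_\theta(r):=\sum_{y\,:\,R(y,x)=r}\pi_\theta(y\mid x).
\]

Fix a group size $M\ge2$. A \emph{rule} is a real function $A(r_1;r_2,\dots,r_M)$ on $\cR^M$ that is symmetric in its last $M-1$ arguments. We write $r_{-i}$ for the list $r$ with entry $i$ removed. Each rule gives a version of Algorithm~1 of \citet{davis2025}:
\begin{enumerate}
\item Draw $x$ uniformly from $Q$.
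\item Draw $y_1,\dots,y_M$ independently from $\pi_\theta(\cdot\mid x)$ and let $R_i=R(y_i,x)$.
\item Set $Z_i=A(R_i;R_{-i})$.
\item With step size $\eta$, replace $\theta$ by $\theta+\eta g$, where
\[
g=\frac1M\sum_{i=1}^M Z_i\nabla_\theta\log\pi_\theta(y_i\mid x).
\]
\end{enumerate}
The $M$ terms of $g$ have the same mean. Conditioning on $y_1$ and using~\eqref{eq:score}, the mean update is
\begin{equation}\label{eq:V}
V(\theta):=\EE[g]=\EE_{x\sim Q}\sum_r\alpha_r(p_\theta^x)\,\nabla_\theta p_\theta^x(r),
\qquad
\alpha_r(p):=\EE_{R_2,\dots,R_M\sim p}\,A(r;R_2,\dots,R_M).
\end{equation}

Nothing is lost by insisting on symmetry. Suppose $Z_i=z_i(R_1,\dots,R_M,\xi)$ for bounded functions $z_i$ and independent randomness $\xi$. By exchangeability, the mean update is that of the rule obtained by averaging $z_{\sigma^{-1}(1)}(r_{\sigma(1)},\dots,r_{\sigma(M)},\xi)$ over $\xi$ and over all permutations $\sigma$. Our statements about training use only the mean update and a bound on the weights. They therefore cover random subsampling of the group, and also adaptive sampling capped at $M$ answers, where unused answers get weight zero.

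We want to know when Algorithm 1 is stochastic gradient ascent on an objective
\[
J_H(\theta):=\EE_{x\sim Q}\big[H(p_\theta^x)\big].
\]
The answer depends on one quantity. For rewards $a,b$ and a list $s\in\cR^{M-2}$, let
\[
D_s(a,b):=A(a;b,s)-A(b;a,s).
\]
This is the margin by which the rule prefers $a$ to $b$ in the group $(a,b,s)$. We say that the rule obeys the \emph{triangle identity} if
\begin{equation}\label{eq:triangle}
D_s(a,b)+D_s(b,c)+D_s(c,a)=0\qquad\text{for all }a,b,c\in\cR,\ s\in\cR^{M-2}.
\end{equation}
The left side changes sign when two of $a,b,c$ are swapped, so it vanishes when two of them are equal. In particular, every rule for binary rewards obeys the identity.

\section{Which rules have an objective?}\label{sec:objective}

\begin{theorem}\label{thm:objective}
The following are equivalent.
\begin{enumerate}
\item[(i)] The rule obeys the triangle identity.
\item[(ii)] There are symmetric functions $F$ and $B$ with $A(r_1;r_{-1})=F(r_1,\dots,r_M)-B(r_{-1})$.
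\item[(iii)] For every corpus and every model, $V$ is a gradient.
\end{enumerate}
When these hold, $V=\nabla J_H$ with
\begin{equation}\label{eq:H}
H(p)=\frac1M\,\EE_{R_1,\dots,R_M\sim p}\,F(R_1,\dots,R_M).
\end{equation}
\end{theorem}

This is the easier half of the dichotomy, and its ingredients are known. The equivalence of (i) and (ii) is the symmetric case of the cycle criterion for potential games \citep{monderer1996}. Weights of the form (ii) are the difference rewards of \citet{wolpert2001}, which \citet{gao2026} use for language models. Condition (i) is the curl condition of \citet{patel2026}, read one coefficient at a time.

To prove that (i) implies (ii), fix $o\in\cR$. Let $\hat r_{<i}$ be the list $(r_1,\dots,r_{i-1})$ padded with copies of $o$ to length $M-1$, and set
\begin{equation}\label{eq:F}
F(r_1,\dots,r_M):=\sum_{i=1}^M\big[A(r_i;\hat r_{<i})-A(o;\hat r_{<i})\big].
\end{equation}
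Swapping $r_i=a$ with $r_{i+1}=b$ affects only terms $i$ and $i+1$. If $s$ is $(r_1,\dots,r_{i-1})$ padded to length $M-2$, these two terms sum to $D_s(a,o)+A(b;a,s)-A(o;o,s)$. Subtracting the same expression with $a$ and $b$ exchanged leaves $D_s(a,o)+D_s(o,b)+D_s(b,a)=0$. Hence $F$ is symmetric. The argument $r_M$ enters~\eqref{eq:F} only through $A(r_M;r_{-M})$, so $F(r)-A(r_M;r_{-M})$ is a symmetric function $B$ of $r_{-M}$ alone. This is (ii).

Next assume (ii). The term $B(R_{-i})$ is independent of $y_i$ and contributes nothing to the mean of $g$. Applying~\eqref{eq:score} to the joint distribution of the group gives
\[
\EE[g\mid x]=\frac1M\,\EE\Big[F(R_1,\dots,R_M)\,\nabla_\theta\log\prod_{i=1}^M\pi_\theta(y_i\mid x)\Big]=\nabla_\theta H(p^x_\theta),
\]
which proves (iii) and~\eqref{eq:H}.

Finally, suppose~\eqref{eq:triangle} fails. We say that it \emph{fails on} a finite set $S\subseteq\cR$ if $S$ contains all entries of some violating $a,b,c,s$. Let $\Delta$ be the set of positive distributions on such an $S$, and consider the differential form
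\[
\alpha:=\sum_{r\in S}\alpha_r(p)\,dp_r .
\]
Each $\alpha_r$ is a homogeneous polynomial in $p$. Writing $p^s=\prod_jp_{s_j}$, we have $\partial\alpha_b/\partial p_a=(M-1)\sum_{s\in S^{M-2}}A(b;a,s)\,p^s$. The vectors $e_a-e_c$ and $e_b-e_c$ are tangent to $\Delta$, and on them
\begin{equation}\label{eq:curl}
d\alpha(e_a-e_c,\,e_b-e_c)=-(M-1)\sum_{s\in S^{M-2}}\big[D_s(a,b)+D_s(b,c)+D_s(c,a)\big]\,p^s.
\end{equation}
The bracket is symmetric in $s$, so terms with the same monomial cannot cancel. Thus~\eqref{eq:curl} is a nonzero homogeneous polynomial, and it cannot vanish on all of $\Delta$. Now take one question with one answer for each reward in $S$, and a model that maps $\RR^{|S|-1}$ diffeomorphically onto $\Delta$. By~\eqref{eq:V}, if $V$ were a gradient then $\alpha$ would be exact on $\Delta$ and $d\alpha$ would vanish there. So (iii) fails, and the proof is complete.

To recover the binary theorem, take $\cR=\{0,1\}$ and $o=0$. On a group with $m$ correct answers, \eqref{eq:F} equals $\phi_0+\dots+\phi_{m-1}$. Since $\Pr[\mathrm{Bin}(M,t)>k]=I_t(k+1,M-k)$, formula~\eqref{eq:H} becomes~\eqref{eq:DR}.

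An objective limits the harm that training can do. In a log-linear model, both $g$ and the Hessian of $J_H$ are bounded. So the iterates $\theta^{(k)}$ with step sizes $\eta_k$ satisfy
\begin{equation}\label{eq:safe}
\EE\,J_H(\theta^{(k)})\ \ge\ J_H(\theta^{(0)})-C\sum_j\eta_j^2
\end{equation}
for a constant $C$ depending on the rule and the model, and the loss can be made as small as we like.

\section{What can the other rules do?}\label{sec:anything}

A nonzero curl does not by itself cause trouble. Take $\cR=\{0,1,2\}$, $M=2$, and $A(a;b)=\mathrm{sign}(a-b)$, which is GRPO with two samples. The triangle identity fails, but on the simplex
\begin{equation}\label{eq:example}
\alpha=(1-p_0)\,dp_2-(1-p_2)\,dp_0=(1-p_2)^2\;d\Big(\frac{1-p_0}{1-p_2}\Big).
\end{equation}
If the corpus has one question, the mean dynamics $\dot\theta=V(\theta)$ is therefore a time change of gradient ascent on $(1-p_0)/(1-p_2)$, whatever the model. It cannot cycle, and it cannot lead from good answers to bad ones. Our main result is that a second question removes every guarantee of this kind.

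\begin{theorem}\label{thm:anywhere}
Suppose the triangle identity fails on a finite set $S$. Let $n\ge2$ and $\delta>0$, and for $x=1,\dots,n$ let $\mu_x$ and $\nu_x$ be any distributions on $S$. Then there are a corpus of $n$ questions with rewards in $S$, a log-linear model with one parameter, an initial point $\theta^{(0)}$, and a number $\bar\eta>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $x$, the distribution $p^x_{\theta^{(0)}}$ is within $\delta$ of $\mu_x$ in total variation.
\item[(b)] Run Algorithm 1 with any deterministic step sizes $0<\eta_k\le\bar\eta$ such that $\sum_k\eta_k=\infty$. With probability one, for every $x$, the distribution $p^x_{\theta^{(k)}}$ converges to a limit within $\delta$ of $\nu_x$.
\end{enumerate}
\end{theorem}

An informal picture may help. For large groups, the form $\alpha$ of GRPO is roughly $dm/\sigma$, where $m$ and $\sigma$ are the mean and standard deviation of the reward. GRPO will accept a gain of $2$ units of mean on one question for a loss of $3$ on another whose $\sigma$ is twice as large. It is also indifferent to changes in $\sigma$ at fixed $m$. If the two questions exchange their spreads and then make the opposite trade, each has lost one unit, and the process can repeat.

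The proof does not use this approximation. It follows the idea behind the accessibility theorem of \citet{caratheodory1909} in thermodynamics, which says that a form with no integrating factor cannot keep nearby states out of reach. We put $\alpha$ in a normal form, find a path along which the algorithm is always pushed forward, turn that path into a model, and control the noise.

\paragraph{A normal form.}
From now on, view $\alpha$ and $d\alpha$ as forms on $\Delta$, and let $G\subseteq\Delta$ be the set of points where both are nonzero. Their coefficients are polynomials, and by~\eqref{eq:curl} neither form is identically zero. Hence $G$ is open and dense. We claim that for each $p\in G$ there is a smooth map $\psi_p(u,v)$ from a neighborhood of $0\in\RR^2$ into $\Delta$ such that
\begin{equation}\label{eq:normalform}
\psi_p(0,0)=p,\qquad \psi_p^*\alpha=(1+u)\,dv .
\end{equation}

This is the planar case of Darboux's theorem. Two proper subspaces cannot cover the tangent space, so there are tangent vectors $\xi,\zeta$ with $\alpha(\xi)\ne0$ and $d\alpha(\xi,\zeta)\ne0$ at $p$. Restrict $\alpha$ to the plane through $p$ that they span. Near $p$, its kernel is spanned by a smooth nonvanishing vector field. Choose coordinates $(z,v)$ centered at $p$ in which this field is $\partial_z$. Then $\alpha=\lambda(z,v)\,dv$, and after rescaling $v$ we have $\lambda(0,0)=1$. Because $d\alpha=\partial_z\lambda\,dz\wedge dv$ is nonzero at $p$, the pair $(u,v)=(\lambda-1,v)$ is also a coordinate system. Its inverse is $\psi_p$.

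\paragraph{Forward paths.}
Write $\alpha(p)$ for the vector $(\alpha_r(p))_{r\in S}$. Call a continuous, piecewise $C^1$ path $\gamma=(\gamma_1,\dots,\gamma_n)$ from a compact interval into $\Delta^n$ \emph{forward} if, for some $\kappa>0$,
\begin{equation}\label{eq:forward}
\sum_{x=1}^n\alpha(\gamma_x)\cdot\dot\gamma_x\ \ge\ \kappa
\end{equation}
wherever $\dot\gamma$ exists. Write $P\to P'$ if a forward path leads from $P$ to $P'$. We claim that
\begin{equation}\label{eq:reach}
P\to P'\qquad\text{for all }P,P'\in G^n.
\end{equation}
Paths can be concatenated, so the relation is transitive. A question held fixed contributes zero to~\eqref{eq:forward}, so we can move the questions two at a time. It thus suffices to treat $n=2$.

Adding a small affine function of time to a forward path leaves it forward. Hence the set of pairs $(P,P')$ with $P\to P'$ is open. Call $P$ \emph{recurrent} if $P\to P$. On any set of recurrent points, mutual reachability is an equivalence relation whose classes are relatively open. Therefore \emph{any two points of a connected set of recurrent points can be reached from each other}.

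First, every $(p,q)\in G\times G$ is recurrent. For small $\rho>0$ and $0\le\tau\le2\pi$, let $\gamma_1=\psi_p(u_1,v_1)$ and $\gamma_2=\psi_q(u_2,v_2)$, where
\[
u_1=0,\quad v_1=(\rho+\rho^2)\sin\tau-\tfrac{\rho^2}{4}\sin2\tau,\qquad
u_2=\rho(1-\cos\tau),\quad v_2=-\rho\sin\tau .
\]
This path starts and ends at $(p,q)$. By~\eqref{eq:normalform}, the left side of~\eqref{eq:forward} is
\[
\dot v_1+(1+u_2)\dot v_2=\rho^2\cos^2\tau-\tfrac{\rho^2}{2}\cos2\tau=\tfrac{\rho^2}{2}.
\]

Second, every $(p,q)\in G\times\Delta$ is recurrent. Choose a short tangent vector $\xi$ and a number $\kappa>0$ so that the segment $[p-\xi,p+\xi]$ lies in $G$ and $\alpha\cdot\xi\ge2\kappa$ along it. Since $\alpha$ is bounded and $G$ is dense, there is a $q'\in G$ with $|\alpha\cdot(q'-q)|\le\kappa$ throughout $\Delta$. Then
\[
(p,q)\to(p+\xi,q')\to(p-\xi,q')\to(p,q).
\]
The first and last arrows are straight lines. The middle one holds because $[p-\xi,p+\xi]\times\{q'\}$ is a connected subset of $G\times G$. By symmetry, every point of $\Delta\times G$ is recurrent too.

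Now any two points $(p,q)$ and $(p',q')$ of $G\times G$ lie in $(\{p\}\times\Delta)\cup(\Delta\times\{q'\})$, which is a connected set of recurrent points. This proves~\eqref{eq:reach}.

\paragraph{From paths to models.}
Suppose we are given a continuous map $f_x:[0,1]^d\to\Delta$ for each question, and an integer $N\ge1$. Let the answers be the pairs $(j,r)\in\{0,\dots,N\}^d\times S$, give $(j,r)$ the reward $r$, and define the log-linear model
\begin{equation}\label{eq:model}
\pi_\theta\big((j,r)\mid x\big)\ \propto\ f_x(j/N)_r\,\prod_{l=1}^d\binom{N}{j_l}e^{j_l\theta_l}.
\end{equation}
The normalizing constant is $\prod_l(1+e^{\theta_l})^N$. Put $t_l=1/(1+e^{-\theta_l})$. Under this model the $j_l$ are independent $\mathrm{Bin}(N,t_l)$ variables, and so
\begin{equation}\label{eq:bernstein}
p_\theta^x=\cB_Nf_x(t),\qquad\nabla_\theta\log\pi_\theta\big((j,r)\mid x\big)=j-Nt,
\end{equation}
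where $\cB_Nf(t)=\EE f(j/N)$ is the Bernstein polynomial of $f$.

By~\eqref{eq:reach} and the density of $G$, there is a forward path $\gamma$ on $[0,1]$ with each $\gamma_x(0)$ within $\delta/2$ of $\mu_x$ and each $\gamma_x(1)$ within $\delta/2$ of $\nu_x$. Use the model~\eqref{eq:model} with $d=1$ and $f_x=\gamma_x$. Differentiating the Bernstein polynomial gives
\begin{equation}\label{eq:derivative}
(\cB_N\gamma_x)'(t)=N\,\EE\Big[\gamma_x\Big(\frac{j'+1}{N}\Big)-\gamma_x\Big(\frac{j'}{N}\Big)\Big]=\EE\,\dot\gamma_x(T),
\end{equation}
where $j'\sim\mathrm{Bin}(N-1,t)$ and, given $j'$, the time $T$ is uniform on $[j'/N,(j'+1)/N]$. By~\eqref{eq:V},
\[
V(\theta)=\frac{t(1-t)}{n}\;\EE\sum_{x=1}^n\alpha\big(\cB_N\gamma_x(t)\big)\cdot\dot\gamma_x(T).
\]
Both $\EE(T-t)^2$ and $\EE(j/N-t)^2$ are at most $1/N$, and both $\alpha$ and $\gamma$ are Lipschitz. Replacing $\cB_N\gamma_x(t)$ by $\gamma_x(T)$ therefore changes the expectation by $O(N^{-1/2})$, uniformly in $t$. After that replacement the expectation is at least $\kappa$, by~\eqref{eq:forward}. So we can fix $N$ large enough that
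\begin{equation}\label{eq:drift}
V(\theta)\ge\beta\,t(1-t)\quad\text{for all }\theta\in\RR,\qquad\text{where }\beta:=\frac{\kappa}{2n}.
\end{equation}
As $\theta\to-\infty$, we have $p^x_\theta\to\cB_N\gamma_x(0)=\gamma_x(0)$. Any sufficiently negative $\theta^{(0)}$ thus satisfies (a).

\paragraph{The noise.}
Let $L>0$ bound the absolute values of the weights for rewards in $S$. By~\eqref{eq:bernstein} and Jensen's inequality,
\[
|g|\le LN,\qquad \EE[g^2]\le L^2N\,t(1-t).
\]
The second moment carries the same factor $t(1-t)$ as the drift~\eqref{eq:drift}, so one bound on the step size will work for all $\theta$. Take $\bar\eta=\min\{1/(LN),\ \beta/(2L^2N)\}$. Recall that $e^{-z}\le1-z+z^2$ for $|z|\le1$, and note that $e^{-\theta}t(1-t)=(1-t)^2$. For $0<\eta\le\bar\eta$ we obtain
\[
\EE\big[e^{-(\theta+\eta g)}\big]\le e^{-\theta}\Big(1-\eta\,t(1-t)\big(\beta-\eta L^2N\big)\Big)\le e^{-\theta}-\frac{\beta\eta}{2}(1-t)^2 .
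\]
Hence $\exp(-\theta^{(k)})$ is a nonnegative supermartingale. It converges almost surely, and so does the corresponding sequence $t^{(k)}$. Taking expectations and summing over $k$ shows that $\sum_k\eta_k(1-t^{(k)})^2$ is almost surely finite. Since $\sum_k\eta_k=\infty$, the limit of $t^{(k)}$ must be $1$. Therefore $p^x_{\theta^{(k)}}\to\cB_N\gamma_x(1)=\gamma_x(1)$, which proves (b) and Theorem~\ref{thm:anywhere}. The argument shows that (b) holds from every initial point.

\medskip

In one dimension, $V$ is the derivative of some function of $\theta$, though here that function has nothing to do with performance. With more parameters even this is lost.

\begin{theorem}\label{thm:universal}
Suppose the triangle identity fails on a finite set $S$. Let $X$ be a smooth vector field on $\RR^d$, let $K\subset\RR^d$ be compact, and let $\delta>0$. Then there are a corpus of $d$ questions with rewards in $S$, a log-linear model with $d$ parameters, and a constant $C>0$ such that $CV-X$ and its first derivatives have norm less than $\delta$ on $K$.
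\end{theorem}

Results of this flavor are known for learning in games \citep{andrade2021} and for market demand, where \citet{chiappori1999} also split a differential form among several agents.

To prove the theorem, let $\Phi(\theta)=\int_0^{\theta_d}X_d(\theta_1,\dots,\theta_{d-1},z)\,dz$ and $Y_l=X_l-\partial_l\Phi$, so that
\[
\sum_{l\le d}X_l\,d\theta_l=d\Phi+\sum_{l<d}Y_l\,d\theta_l .
\]
Fix $p\in G$ and a smooth, compactly supported function $\chi$ that equals $1$ near $K$. For small $\rho>0$, define maps from $\RR^d$ to $\Delta$ by
\[
P_l=\psi_p\big(\rho\chi Y_l,\ \rho\chi\theta_l\big)\quad(l<d),\qquad
P_d=\psi_p\Big(0,\ \rho^2\chi\Phi-\rho\chi\sum_{l<d}\theta_l\Big).
\]
Near $K$, the normal form~\eqref{eq:normalform} gives
\[
\sum_{l\le d}P_l^*\alpha=\sum_{l<d}(1+\rho Y_l)\,\rho\,d\theta_l+\rho^2d\Phi-\rho\sum_{l<d}d\theta_l=\rho^2\sum_{l\le d}X_l\,d\theta_l .
\]
So $d$ questions with reward distributions $P_1(\theta),\dots,P_d(\theta)$ would have mean update exactly $(\rho^2/d)X$ near $K$.

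To make the model log-linear, write $P_l(\theta)=f_l(t)$. Each $f_l$ is constant near the boundary of the cube, so it extends smoothly to $[0,1]^d$ and can be used in~\eqref{eq:model}. As $N\to\infty$, the polynomial $\cB_Nf_l$ and its partial derivatives of order at most two converge uniformly to those of $f_l$. Indeed, as in~\eqref{eq:derivative}, each such derivative is a factor tending to $1$ times an average of the same derivative of $f_l$, over points at mean square distance $O(1/N)$ from $t$. By~\eqref{eq:V} and~\eqref{eq:bernstein}, $V$ converges to $(\rho^2/d)X$ on $K$ together with its first derivatives. Taking $C=d/\rho^2$ and $N$ large completes the proof.

For example, take $d=2$, $X(\theta)=(1-|\theta|^2)\theta+(-\theta_2,\theta_1)$, $K=\{1/2\le|\theta|\le2\}$, and $\delta=1/4$. The radial component of $X$ is $3/8$ on the inner circle and $-6$ on the outer one, and its angular component is at least $1/2$. Hence $V$ points into $K$ on the boundary and has no zero in $K$. By the Poincar\'e--Bendixson theorem, $\dot\theta=V(\theta)$ has a periodic orbit. For this corpus of two questions, no function of $\theta$ increases strictly along all nonconstant trajectories. By~\eqref{eq:example}, one question would not suffice in general.

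The next two sections check the triangle identity for the rules in common use.

\section{Best-of-$M$ rejection sampling}\label{sec:rejection}

With real rewards, rejection sampling keeps the best answers in the group and discards the rest, as in \citet{dong2023}. Splitting ties evenly, the weights are
\[
Z_i=\frac{M\cdot 1\{R_i=\max_jR_j\}}{\#\{l:R_l=\max_jR_j\}}.
\]
Take any rewards $a<b<c$ and let $s=(a,\dots,a)$. Each of the groups $(a,b,s)$, $(b,c,s)$, and $(c,a,s)$ has a single best answer, which gets weight $M$. The left side of~\eqref{eq:triangle} is $-M-M+M\neq0$. So Theorems~\ref{thm:anywhere} and~\ref{thm:universal} apply on any three reward values.

A similar computation covers every rule that is unchanged when all rewards are multiplied by a positive constant, including all rules based on ranks. With $s=(0,\dots,0)$, such a rule has $D_s(2,0)=D_s(1,0)$, and so
\[
D_s(0,1)+D_s(1,2)+D_s(2,0)=D_s(1,2).
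\]
Thus a scale-invariant rule can have an objective only if it gives equal weight to the best and second best answers in the group $(2,1,0,\dots,0)$.

\section{GRPO and MaxRL}\label{sec:grpo}

Let $\bar R$ and $\sigma$ be the mean and standard deviation of the rewards in the group. GRPO \citep{shao2024} and MaxRL \citep{tajwar2026} both use weights
\begin{equation}\label{eq:normalized}
Z_i=(R_i-\bar R)\,w(R_1,\dots,R_M)
\end{equation}
with a symmetric \emph{normalizer} $w$. GRPO takes $w=1/(\sigma+\varepsilon)$. MaxRL takes $w=1/(\bar R+\varepsilon)$ and nonnegative rewards. We allow any $\varepsilon\ge0$, and groups with constant reward get weight zero.

For weights of the form~\eqref{eq:normalized}, we have $D_s(a,b)=(a-b)\,w(a,b,s)$. The triangle identity then says that
\begin{equation}\label{eq:average}
w(a,c,s)=\frac{b-a}{c-a}\,w(a,b,s)+\frac{c-b}{c-a}\,w(b,c,s)\qquad\text{for all }a<b<c\text{ and all }s.
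\end{equation}
In particular, $w(a,c,s)$ must lie between the other two values.

For GRPO, take any $a<b<c$ and let $s=(b,\dots,b)$. Shifting the rewards, we may assume $b=0$, so that $ac<0$. The values of $M^2\sigma^2$ on the groups $(a,c,s)$, $(a,b,s)$, and $(b,c,s)$ are
\[
(M-1)(a^2+c^2)-2ac,\qquad(M-1)a^2,\qquad(M-1)c^2 .
\]
The first is strictly the largest, so $w(a,c,s)$ is strictly the smallest and~\eqref{eq:average} fails. For MaxRL, the group mean itself satisfies~\eqref{eq:average}, and the two means on the right are distinct and positive. Strict convexity of $z\mapsto1/(z+\varepsilon)$ then makes~\eqref{eq:average} fail for $w$.

Hence both rules fail the identity on every set of three rewards, for every $M\ge2$ and every $\varepsilon\ge0$. Call the three rewards wrong, partly right, and right. In Theorem~\ref{thm:anywhere}, let each $\mu_x$ be the point mass on right and each $\nu_x$ the point mass on wrong. We obtain a log-linear model that starts out right at least 99\% of the time on every question. With probability one, and for all small enough constant step sizes, GRPO trains it until it is wrong at least 99\% of the time on every question. The same holds for MaxRL.

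\section{Which normalizers have an objective?}\label{sec:normal}

Equation~\eqref{eq:average} can be solved completely. For a function $f$ and a list of any length $m$, write
\[
\langle f\rangle(r_1,\dots,r_m):=\EE_U\,f(U_1r_1+\dots+U_mr_m),
\]
where $U$ is uniform on the probability simplex in $\RR^m$. The random mean inside is the Bayesian bootstrap mean of \citet{rubin1981}.

\begin{theorem}\label{thm:normal}
Let $\cR\subseteq\RR$ have at least two points. Suppose that $\cR$ is finite, or that $\cR$ is an interval and $w$ is continuous. The weights~\eqref{eq:normalized} obey the triangle identity if and only if there is a $C^1$ function $h$ on the convex hull of $\cR$ such that
\begin{equation}\label{eq:w}
w(r_1,\dots,r_M)=\langle h'\rangle(r_1,\dots,r_M)
\end{equation}
on all nonconstant groups. In that case $V=\nabla J_H$ with
\begin{equation}\label{eq:Hboot}
H(p)=\frac{M-1}{M}\;\EE_{R_1,\dots,R_{M-1}\sim p}\,\langle h\rangle(R_1,\dots,R_{M-1}).
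\end{equation}
\end{theorem}

Suppose first that~\eqref{eq:w} holds. Values of $w$ on constant groups do not affect the weights, so we may assume it holds on all groups. Let $B=(M-1)\langle h\rangle$ on lists of length $M-1$. We claim that
\begin{equation}\label{eq:HG}
(a-b)\,\langle h'\rangle(a,b,s)=B(a,s)-B(b,s).
\end{equation}
This is the recursion behind the Hermite--Genocchi formula for divided differences \citep[see][]{deboor2005}. To check it, let $u$ be the vector of weights on $s$, and let $\ell=1-\sum_ju_j$ be the weight left for $a$ and $b$. The uniform distribution on the simplex in $\RR^m$ has density $(m-1)!$ in any $m-1$ of its coordinates. So the left side of~\eqref{eq:HG} is
\begin{multline*}
(M-1)!\int\!\!\int_0^\ell(a-b)\,h'\big(za+(\ell-z)b+u\cdot s\big)\,dz\,du\\
=(M-1)!\int\big[h(\ell a+u\cdot s)-h(\ell b+u\cdot s)\big]\,du,
\end{multline*}
which is the right side. (When $M=2$ there is no outer integral.) It follows that
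\[
A(r_1;r_{-1})=\frac1M\sum_{j=1}^M(r_1-r_j)\,w(r)=\frac1M\sum_{j=1}^MB(r_{-j})-B(r_{-1}).
\]
This is condition (ii) of Theorem~\ref{thm:objective} with $F(r)=\frac1M\sum_jB(r_{-j})$, and~\eqref{eq:H} becomes~\eqref{eq:Hboot}.

For the converse we use a maximum principle. Let $E\subseteq\cR$ be finite or a compact interval. Call a group in $E^M$ \emph{tight} if no point of $E$ lies strictly between its smallest and largest entries. We claim that a continuous symmetric solution $e$ of~\eqref{eq:average} on $E^M$ that vanishes on tight groups is zero.

If not, we may change sign and assume that $\max e>0$. Among the maximizers, consider those of smallest range, and among these choose one with the fewest entries equal to its minimum or maximum. Write it as $(a,c,s)$, where $a$ is its minimum and $c$ its maximum. It is not tight, so some $b\in E$ has $a<b<c$. By~\eqref{eq:average}, the group $(a,b,s)$ is also a maximizer. But that group has either a smaller range, or the same range and fewer extreme entries. This contradiction proves the claim.

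Now let $w$ satisfy~\eqref{eq:average}. We have shown that every $\langle h'\rangle$ does too, so it is enough to choose $h$ such that the two agree on tight groups. If $\cR$ is an interval, the tight groups are the constant ones. Take $h'(z)=w(z,\dots,z)$ and apply the claim to $w-\langle h'\rangle$ on each compact subinterval.

If $\cR$ is finite, take $E=\cR$. Constant groups never appear in~\eqref{eq:average}, so we may redefine $w$ on them as needed. Every other tight group has $M-k$ copies of $a$ and $k$ copies of $b$, where $a<b$ are adjacent rewards and $1\le k\le M-1$. On such a group,
\[
\langle h'\rangle=\EE\,h'\big(a+(b-a)T_k\big),\qquad T_k\sim\mathrm{Beta}(k,M-k).
\]
On $[a,b]$, try $h'(a+(b-a)z)=z(1-z)q(z)$ with $q$ a polynomial of degree at most $M-2$. The $M-1$ beta densities form a basis for these polynomials. If all $M-1$ expectations vanish, then $\int_0^1z(1-z)q(z)^2\,dz=0$ and so $q=0$. The linear map from $q$ to the expectations is therefore a bijection, and we can match $w$. The pieces of $h'$ vanish at their endpoints, so they join into a continuous function. This completes the proof.

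The theorem has three consequences. First, on an interval of rewards, a continuous normalizer with an objective is determined by its values on constant groups. A function of the standard deviation, the range, or any other shift-invariant measure of spread takes one value on all constant groups. Such a normalizer has an objective only if it is constant.

Second, on a finite rubric, the normalizer can be prescribed freely on groups made of two adjacent grades, and this determines it on every nonconstant group. So exactly one rule of the form~\eqref{eq:normalized} has an objective and agrees with GRPO on those groups. Its normalizer is computed by applying~\eqref{eq:average} repeatedly to the smallest and largest entries, and is therefore positive. By~\eqref{eq:HG}, $B$ is then strictly increasing in each reward, so the objective favors better answers.

Third, there is a simple way to target any rescaling $h$ of the mean reward. Draw one vector $U$ per group and use
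\begin{equation}\label{eq:recipe}
Z_i=(R_i-\bar R)\;h'(U_1R_1+\dots+U_MR_M).
\end{equation}
These weights give an unbiased gradient of the objective~\eqref{eq:Hboot} for every $M$. The random mean inside~\eqref{eq:Hboot} has expectation $\EE_p[R]$ and variance $2\Var_p(R)/M$, so $H(p)\to h(\EE_p[R])$ as $M$ grows. For rewards in $[0,1]$ and $\varepsilon>0$, the choices $h'(z)=1/(z+\varepsilon)$ and $h'(z)=1/(\sqrt{z(1-z)}+\varepsilon)$ carry smoothed versions of the logarithmic and arcsine objectives of \citet{davis2025} over to partial credit.

\section{What should we conclude?}\label{sec:conclusion}

For binary rewards, choosing among the standard advantages amounts to choosing a monotone rescaling, and all such rescalings agree about which of two models is better when one of them wins on every question. This is because a rule cannot violate a three-term identity when there are only two rewards. With a third reward, GRPO, MaxRL, and best-of-$M$ rejection sampling all violate it, and each can train a model to be worse on every question in its corpus.

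These are worst-case statements. The models in Section~\ref{sec:anything} are built for the purpose and may need many answers per question. We have also studied only the on-policy update, without clipping or a KL penalty. We do not know how much of this behavior appears when training real language models. The theorems do show that a guarantee of improvement for these updates has to assume something about the model beyond smoothness or log-linearity.

Someone who wants a guarantee like~\eqref{eq:safe} without such an assumption has several options. They can leave the centered reward unnormalized, split it into thresholds as \citet{patel2026} do, or use the weights~\eqref{eq:recipe} with an increasing $h$. Which of these trains best is an empirical question. For any new rule, checking~\eqref{eq:triangle} tells which side of the dichotomy it is on.

\end{document}
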